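\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[title]{appendix}
\usepackage[scale=0.7]{geometry}
\usepackage{hyperref}
\title{A Short Proof of the Semantic Rate-Distortion Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\maketitle

\begin{abstract}
Semantic compression asks a code to preserve the conditional distribution of a hidden meaning as well as the observed symbols. Zhao, Ma, Li, Yuan, Ye, and Zhou studied this problem for an i.i.d.\ source, with common randomness and with constraints on the expected distortions of every letter. They showed that the least entropy rate of the message equals a single-letter function whenever that function is lower semicontinuous. Their proof rests on the Poisson functional representation. This paper gives an elementary, self-contained proof for standard Borel alphabets and arbitrary nonnegative measurable distortions. The encoder draws one random threshold and sends the index of the first codeword whose likelihood ratio exceeds it. A geometric series shows that the output has exactly the prescribed law, and Jensen's inequality bounds the rate. We also give a short derivation of the closed form for the doubly symmetric binary source. Sequence distortion is the maximum of the expected letter distortions, as in the authors' proof and their revised text. We show that the theorem fails for the expected maximum written in their first version.
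\end{abstract}

\section{Introduction}

\hspace{1em} Classical rate-distortion theory \cite{Shannon} judges a reconstruction by a fixed cost function of two symbols. When the symbols carry an uncertain meaning, one also wants the receiver's belief about that meaning to stay close to the sender's. The receiver's belief depends on the code itself, so this requirement is not a fixed cost function, and it needs its own coding theorem.

A semantic source is modeled in \cite{LSZP} as a hidden state together with an observation. Constraints on distributions appear in the rate-distortion-perception trade-off of \cite{BM}, and a coding theorem for general constraints on the joint law of source and reconstruction is proved in \cite{TW}. Following that method, the framework in \cite{Z1,Z2} constrains the discrepancy between posteriors $p_{S|X}$ and $p_{S|Y}$. Its main result, Theorems 1 and 2 there, identifies the operation and information semantic rate distortion functions when the latter is lower semicontinuous.

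The difficult half is achievability. The semantic distortion need be neither bounded nor continuous, so a code that only approximates a test channel may violate the constraint. Both \cite{TW} and \cite{Z1} therefore simulate the test channel exactly, and both import this step from \cite{LEG}.

Exact simulation at a rate near the mutual information has several proofs, surveyed in \cite{FG}. The greedy sampler in \cite{HJMR}, extended to general spaces in \cite{FT}, updates its acceptance rule recursively after each rejection. The construction in \cite{LEG} minimizes a score over a marked Poisson process; see \cite{Yeh} for a short account on finite sets and \cite{Li26,FHAL} for recent sharp bounds. Ordinary rejection sampling can also be used if its index is suitably re-encoded \cite{PK,HALF}, but it needs a bounded likelihood ratio, which the theorem in \cite{Z1} does not assume.

In this paper, we prove the theorem without any of these results. Our encoder compares the likelihood ratios of i.i.d.\ codewords with a single random threshold. The density of the threshold at $t$ is chosen to equal the probability that a codeword passes $t$. This choice cancels the denominator in the law of the selected codeword, and it cancels the same denominator in the mean of its index. Exactness and the rate bound thus come from one calculation.

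The ingredients have earlier sources. Writing a distribution as a mixture over the superlevel sets of its density is the idea of slice sampling \cite{Neal}. It is used to simulate additive noise in \cite{HL}, and is combined with rejection sampling for that purpose in \cite{LL}. Our threshold density is the width function of \cite{GF}, where its differential entropy is bounded in terms of relative entropy in order to analyze the greedy sampler. Besides \cite{LL}, the closest code known to us is the two-stage scheme in \cite{SW}, which first simulates a quantized log-likelihood ratio and then runs a rejection sampler. The passage from $E\log K$ to $H(K)$ through a power law is standard \cite{LEG}, and the reduction to simulation and the converse follow \cite{TW,Z1}. Our contribution is the observation that the plain first-passage index, with a threshold that is never transmitted, already attains the first-order rate, together with its short analysis.

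Section \ref{formulation} fixes the model. Section \ref{theory} presents the code and the coding theorems, Section \ref{binary} treats the binary case, and Section \ref{conclusion} concludes. Complete proofs are in the appendices, those of the main theorem being Appendices \ref{appA} and \ref{appB}.

\section{Problem Formulation}\label{formulation}

\hspace{1em} This section recalls the model of \cite{Z1,Z2}. Logarithms are to base 2, and $\inf\emptyset=+\infty$.

\subsection{System Model}

\hspace{1em} The source emits i.i.d.\ pairs $(S_i,X_i)\sim p_{S,X}$, where $S_i\in\mathcal{S}$ is the meaning and $X_i\in\mathcal{X}$ is the observation. The encoder sees only $X^n$, and the decoder produces $Y^n\in\mathcal{Y}^n$. The three alphabets are standard Borel spaces, for example countable sets, Euclidean spaces, or any other Polish spaces. This is the usual convention under which the conditional distributions and real-valued random inputs of \cite{Z1} make sense.

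\begin{definition} Semantic Rate Distortion Code:
A code of length $n$ consists of measurable maps $f_n:\mathcal{X}^n\times\mathbb{R}\to\mathbb{N}^+$ and $g_n:\mathbb{N}^+\times\mathbb{R}\to\mathcal{Y}^n$, and a pair of real random variables $(U_{1,n},U_{2,n})$ independent of $(S^n,X^n)$. Its message and reconstruction are
\begin{equation}
W_n=f_n(X^n,U_{1,n}),\qquad Y^n=g_n(W_n,U_{2,n}).
\end{equation}
\end{definition}

Variables $U_{1,n}$ and $U_{2,n}$ may depend on each other, so both common and private randomness are allowed. In any code, $Y_i$ is a function of $X_i$ and of $((X_j)_{j\neq i},U_{1,n},U_{2,n})$, and the latter is independent of $(S_i,X_i)$. Hence
\begin{equation}\label{markov}
p_{S_i,X_i,Y_i}=p_{S,X}\,p_{Y_i|X_i}.
\end{equation}

\subsection{How Is the Distortion of a Sequence Measured?}

\hspace{1em} Let $d_p:\mathcal{P(S)}\times\mathcal{P(S)}\to[0,\infty]$ and $d_o:\mathcal{X}\times\mathcal{Y}\to[0,\infty]$ be measurable, where $\mathcal{P(S)}$ is the set of distributions on $\mathcal{S}$. Nothing else is assumed about them.

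\begin{definition}\label{seq} Expected Sequence Distortions:
The semantic and symbolic distortions of a code of length $n$ are
\begin{equation}
\Delta_{p,n}=\max_{1\leq i\leq n}Ed_p(p_{S_i|X_i},p_{S_i|Y_i}),\qquad
\Delta_{o,n}=\max_{1\leq i\leq n}Ed_o(X_i,Y_i).
\end{equation}
\end{definition}

\textbf{Remark:} This is Definition 3 of the revised text \cite{Z2}, which also makes explicit the independence required in Definition 1 above. The first version \cite{Z1} writes the maximum inside the expectation in its definitions, but computes with the maximum outside in its proofs. The order matters: Proposition \ref{order} below shows that the theorem is false with the maximum inside.

\subsection{Mathematical Formulation}

\hspace{1em} The two functions to be compared are defined for $D_p,D_o\geq0$.

\begin{definition} Operation Semantic Rate Distortion Function:
A triple $(R,D_p,D_o)$ is achievable if some sequence of codes satisfies
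\begin{equation}
\limsup_{n\to\infty}\frac{H(W_n)}{n}\leq R,\qquad
\limsup_{n\to\infty}\Delta_{p,n}\leq D_p,\qquad
\limsup_{n\to\infty}\Delta_{o,n}\leq D_o.
\end{equation}
With $\Omega_s$ the closure of the set of achievable triples,
\begin{equation}
R^O(D_p,D_o)=\inf\{R:(R,D_p,D_o)\in\Omega_s\}.
\end{equation}
\end{definition}

\begin{definition} Information Semantic Rate Distortion Function:
A test channel $p_{Y|X}$ is feasible for $(D_p,D_o)$ if, under $p_{S,X}\,p_{Y|X}$, we have $Ed_p(p_{S|X},p_{S|Y})\leq D_p$ and $Ed_o(X,Y)\leq D_o$. Then
\begin{equation}
R^I(D_p,D_o)=\inf\{I(X;Y):p_{Y|X}\text{ is feasible for }(D_p,D_o)\}.
\end{equation}
\end{definition}

We do not require this infimum to be attained. Relaxing a constraint can only add feasible channels, so $R^I$ is nonincreasing in each variable.

\section{Semantic Rate-Distortion Theory}\label{theory}

\hspace{1em} We begin with the code. Fix a joint law $p_{X,Y}$ with $I(X;Y)<\infty$. It has a density $r:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$ with respect to $p_X\times p_Y$, and $\log r(X,Y)$ is integrable with mean $I(X;Y)$. After setting $r(x,\cdot)\equiv1$ on a null set of $x$, we have $\int r(x,y)\,p_Y(dy)=1$ for every $x$. Put
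\begin{equation}
w(x,t)=p_Y\{y:r(x,y)>t\},\qquad t>0.
\end{equation}
Since $\int_0^\infty w(x,t)\,dt=\int r(x,y)\,p_Y(dy)=1$, the function $w(x,\cdot)$ is a probability density.

\begin{definition}\label{code} Random Threshold Code:
On observing $X=x$, the encoder privately draws a threshold $T$ with density $w(x,\cdot)$. Both terminals hold a codebook $Z_1,Z_2,\ldots$, i.i.d.\ with law $p_Y$ and independent of $(X,T)$. The encoder sends
\begin{equation}
K=\min\{k\geq1:r(X,Z_k)>T\},
\end{equation}
and the decoder outputs $Z_K$.
\end{definition}

\begin{proposition}\label{key} Exactness and Rate:
Let $I=I(X;Y)<\infty$. Then $K$ is almost surely finite, $(X,Z_K)\sim p_{X,Y}$, and for every $\epsilon>0$,
\begin{equation}\label{oneshot}
H(K)\leq(1+\epsilon)^2(I+1)+(2+\epsilon)\log(1+1/\epsilon).
\end{equation}
\end{proposition}

Using this code on blocks of length $n$ gives achievability, which is Theorem 1 of \cite{Z1,Z2}.

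\begin{theorem}\label{ach}
In the model of Section \ref{formulation}, for all $D_p,D_o\geq0$,
\begin{equation}
R^O(D_p,D_o)\leq R^I(D_p,D_o).
\end{equation}
\end{theorem}

Proposition \ref{key} and Theorem \ref{ach} are proved in Appendix \ref{appA}. The usual converse argument, given in Appendix \ref{appB}, then determines $R^O$. The last assertion below is Theorem 2 of \cite{Z1,Z2}.

\begin{theorem}\label{conv}
In the model of Section \ref{formulation}, for all $D_p,D_o\geq0$,
\begin{equation}\label{envelope}
R^O(D_p,D_o)=\lim_{\delta\downarrow0}R^I(D_p+\delta,D_o+\delta).
\end{equation}
In particular, if $R^I$ is lower semicontinuous, then $R^O(D_p,D_o)=R^I(D_p,D_o)$.
\end{theorem}

\textbf{Remark:} What has been removed from the earlier proof? Written out in full, the Poisson argument needs the marking and mapping theorems to identify the law of the winning codeword. To bound the winner's index, it then needs the conditional law of the remaining points given the winner \cite{LEG,Yeh}. Here both steps are replaced by the waiting time for the first success in independent trials. There is no point process, recursion, quantization, or typicality argument, and unbounded likelihood ratios need no separate treatment. The price is a weaker second-order bound: we obtain $H(W_n)\leq nI+2\log n+O(1)$, whereas \cite{LEG} gives $nI+\log n+O(1)$. This term plays no role in Theorems \ref{ach} and \ref{conv}.

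The next proposition, proved in Appendix \ref{appC}, explains the choice in Definition \ref{seq}. It is not used in the other proofs.

\begin{proposition}\label{order} Order of Maximum and Expectation:
Let $S=X$ be uniform on $\{0,1\}$, let $\mathcal{Y}=\{0,1\}$, and let $d_p$ and $d_o$ be total variation distance and Hamming distance. If $\max_iE$ is replaced by $E\max_i$ in Definition \ref{seq}, then $R^O(1,\frac12)\geq\frac12$, while $R^I(1,\frac12)=0$.
\end{proposition}

\section{Semantic Rate Distortion Function for Binary Case}\label{binary}

\hspace{1em} The closed form in Theorem 3 of \cite{Z1} is obtained there by optimizing over the two parameters of a binary test channel. It also follows from Jensen's inequality, because both constraints bound the same quantity, the mean squared bias of $X$ given $Y$. Write $h_2$ for the binary entropy function and $a_+=\max\{a,0\}$.

\begin{theorem}\label{bin}
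Let $\mathcal{S}=\mathcal{X}=\mathcal{Y}=\{0,1\}$, let $S$ be uniform, and let $P(X=s|S=s)=q$ for $s=0,1$. Let $d_p$ and $d_o$ be total variation distance and Hamming distance, and put $C=|1-2q|$. For all $D_p,D_o\geq0$,
\begin{equation}\label{closed}
R^O(D_p,D_o)=R^I(D_p,D_o)=1-h_2\left(\frac{1-\sqrt{u}}{2}\right),
\end{equation}
where
\begin{equation}\label{u}
u=\max\left\{1-\frac{2D_p}{C},\ (1-2D_o)_+^2\right\},
\end{equation}
and the first entry of the maximum is omitted if $C=0$.
\end{theorem}

The proof is in Appendix \ref{appD}. For $C>0$, the first entry in \eqref{u} attains the maximum exactly when $D_p\leq\frac{C}{2}\left(1-(1-2D_o)_+^2\right)$. The right-hand side is the threshold $a(D_o)$ of \cite{Z1}, so \eqref{closed} gives both branches of the formula stated there.

\section{Conclusion}\label{conclusion}

\hspace{1em} For i.i.d.\ sources with common randomness and letterwise expected distortion constraints, the semantic rate-distortion theorem follows from a threshold encoder with one random threshold. The distortions enter the argument only through the laws of the pairs $(X_i,Y_i)$. The same code therefore serves for any other constraints on those laws, including the perception constraints of \cite{TW}.

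\begin{appendices}

\section{Proofs of Proposition \ref{key} and Theorem \ref{ach}}\label{appA}

\textbf{Proof of Proposition \ref{key}: } Almost surely $w(X,T)>0$. Given $X=x$ and $T=t$, the codewords pass the threshold independently, each with probability $w(x,t)$. So $K$ is geometric, hence finite, and for measurable $F\subset\mathcal{Y}$,
\begin{equation}
P(Z_K\in F\,|\,x,t)=\frac{p_Y\{y\in F:r(x,y)>t\}}{w(x,t)},\qquad E[K\,|\,x,t]=\frac{1}{w(x,t)}.
\end{equation}
Averaging over $T$, whose density is $w(x,t)$, cancels both denominators:
\begin{align}
P(Z_K\in F\,|\,x)&=\int_0^\infty p_Y\{y\in F:r(x,y)>t\}\,dt=\int_Fr(x,y)\,p_Y(dy),\label{exact}\\
E\left[\frac{K}{(1+T)^{1+\epsilon}}\,\Big|\,x\right]&\leq\int_0^\infty\frac{dt}{(1+t)^{1+\epsilon}}=\frac1\epsilon.\label{moment}
\end{align}
(Values of $t$ with $w(x,t)=0$ contribute nothing to \eqref{exact}.) By \eqref{exact}, $(X,Z_K)\sim p_{X,Y}$.

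Let $L=r(X,Z_K)$. Then $L>T$, $E\log L=I$, and $E[1/L]=(p_X\times p_Y)\{r>0\}\leq1$. With \eqref{moment}, and writing $p_K$ for the probability mass function of $K$, we therefore have
\begin{equation}\label{ratios}
E\frac{1+T}{L}\leq2,\qquad
E\frac{K}{(1+T)^{1+\epsilon}}\leq\frac1\epsilon,\qquad
E\frac{1/p_K(K)}{K^{1+\epsilon}}\leq\sum_{k\geq1}\frac{1}{k^{1+\epsilon}}\leq1+\frac1\epsilon.
\end{equation}
If $A\geq1$, $\log B$ is integrable, and $E[A/B]\leq c$, then Jensen's inequality gives $E\log A\leq E\log B+\log c$. Applying this to the three ratios in turn,
\begin{align}
E\log(1+T)&\leq I+1,\\
E\log K&\leq(1+\epsilon)E\log(1+T)+\log(1/\epsilon),\\
H(K)&\leq(1+\epsilon)E\log K+\log(1+1/\epsilon).
\end{align}
Each line supplies the integrability needed for the next, and together they give \eqref{oneshot}.
\hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{ach}: } Let $p_{Y|X}$ be feasible for $(D_p,D_o)$ with $I=I(X;Y)<\infty$; if there is none, there is nothing to prove. Use Definition \ref{code} for the $n$-fold product of $p_{X,Y}$, whose mutual information is $nI$, and set $W_n=K$ and $Y^n=Z_K$.

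This is a code in the sense of Definition 1. Generate $T$ by inverting its conditional distribution function at an independent uniform variable $V$, and take $U_{1,n}=(V,Z_1,Z_2,\ldots)$ and $U_{2,n}=(Z_1,Z_2,\ldots)$. Each lies in a standard Borel space and so can be stored measurably in one real number. On the null event that no codeword passes, send $1$.

By Proposition \ref{key} and \eqref{markov}, every $(S_i,X_i,Y_i)$ has law $p_{S,X}\,p_{Y|X}$, so $\Delta_{p,n}\leq D_p$ and $\Delta_{o,n}\leq D_o$. Taking $\epsilon=1/n$ in \eqref{oneshot},
\begin{equation}
\frac{H(W_n)}{n}\leq\left(1+\frac1n\right)^2\left(I+\frac1n\right)+\left(2+\frac1n\right)\frac{\log(n+1)}{n}\xrightarrow{n\to\infty}I.
\end{equation}
Thus $(I,D_p,D_o)$ is achievable. Taking the infimum over feasible channels completes the proof.
\hfill$\square$

\section{Proof of Theorem \ref{conv}}\label{appB}

\hspace{1em} We use the chain rule and the data processing inequality, which hold on standard Borel alphabets \cite{Gray}. Since $U_{2,n}$ is independent of $X^n$ and the $X_i$ are independent, every code satisfies
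\begin{equation}\label{chain}
\begin{aligned}
H(W_n)&\geq I(X^n;W_n|U_{2,n})=I(X^n;W_n,U_{2,n})\\
&\geq I(X^n;Y^n)=\sum_{i=1}^nI(X_i;Y^n,X^{i-1})\geq\sum_{i=1}^nI(X_i;Y_i).
\end{aligned}
\end{equation}
Denote by $R_+$ the limit in \eqref{envelope}, which exists in $[0,\infty]$ by monotonicity. Let $(R,D_p,D_o)\in\Omega_s$ and $\delta>0$. By the definition of $\Omega_s$, some code has $H(W_n)/n\leq R+\delta$, $\Delta_{p,n}\leq D_p+\delta$, and $\Delta_{o,n}\leq D_o+\delta$. By \eqref{markov}, each of its channels $p_{Y_i|X_i}$ is feasible for $(D_p+\delta,D_o+\delta)$, so \eqref{chain} gives
\begin{equation}
R+\delta\geq R^I(D_p+\delta,D_o+\delta).
\end{equation}
Letting $\delta\downarrow0$ yields $R^O(D_p,D_o)\geq R_+$. If $R^I$ is lower semicontinuous, then $R_+\geq R^I(D_p,D_o)$, and Theorem \ref{ach} gives $R^O(D_p,D_o)=R^I(D_p,D_o)$.

It remains to show $R^O(D_p,D_o)\leq R_+$ in general, and we may assume $R_+<\infty$. As $\Omega_s$ is closed, the proof of Theorem \ref{ach} shows that it contains $(R^I(D_p+\delta,D_o+\delta),D_p+\delta,D_o+\delta)$ for every $\delta>0$. It therefore contains the limit $(R_+,D_p,D_o)$.
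\hfill$\square$

\section{Proof of Proposition \ref{order}}\label{appC}

\hspace{1em} A constant $Y$ is feasible for $(1,\frac12)$, so $R^I(1,\frac12)=0$. For any code, $E\max_id_o(X_i,Y_i)=P(X^n\neq Y^n)$. By \eqref{chain} and Fano's inequality,
\begin{equation}
H(W_n)\geq I(X^n;Y^n)\geq n-1-nP(X^n\neq Y^n).
\end{equation}
Under the altered definition, every achievable triple thus satisfies $R\geq1-D_o$. So does every limit of such triples, and hence $R^O(1,\frac12)\geq\frac12$.
\hfill$\square$

\section{Proof of Theorem \ref{bin}}\label{appD}

\hspace{1em} For any test channel, put $\pi(y)=P(X=1|Y=y)$ and $M=|1-2\pi(Y)|$. Observation $X$ is uniform, and
\begin{equation}
p_{S|x}(1)=1-q+(2q-1)x,\qquad p_{S|y}(1)=1-q+(2q-1)\pi(y).
\end{equation}
Hence $d_p(p_{S|x},p_{S|y})=C|x-\pi(y)|$. Conditioning on $Y$, we obtain
\begin{align}
Ed_p(p_{S|X},p_{S|Y})&=2C\,E[\pi(Y)(1-\pi(Y))]=\frac{C}{2}\left(1-E[M^2]\right),\label{bp}\\
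Ed_o(X,Y)&\geq E\min\{\pi(Y),1-\pi(Y)\}=\frac{1-E[M]}{2},\label{bo}\\
I(X;Y)&=1-Eh_2(\pi(Y))=E\Phi(M^2),
\end{align}
where, by the classical Taylor expansion of $h_2$ about $\frac12$,
\begin{equation}
\Phi(v)=1-h_2\left(\frac{1-\sqrt v}{2}\right)=\frac{1}{\ln2}\sum_{k\geq1}\frac{v^k}{2k(2k-1)},\qquad0\leq v\leq1.
\end{equation}
The coefficients are positive, so $\Phi$ is increasing and convex. For a feasible channel, \eqref{bp}, \eqref{bo}, and $E[M^2]\geq(E[M])^2$ give $E[M^2]\geq u$. Therefore
\begin{equation}
I(X;Y)\geq\Phi(E[M^2])\geq\Phi(u).
\end{equation}
The binary symmetric channel with crossover probability $(1-\sqrt u)/2$ has $M\equiv\sqrt u$. Its distortions are $\frac C2(1-u)\leq D_p$ and $(1-\sqrt u)/2\leq D_o$, and its mutual information is $\Phi(u)$. Thus $R^I(D_p,D_o)=\Phi(u)$. This is continuous in $(D_p,D_o)$, so $R^O=R^I$ by Theorem \ref{conv}.
\hfill$\square$

\end{appendices}

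\end{document}
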